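# CLUSTERING COMPLEX SUBSPACES WITH ARBITRARY COVARIANCES: EXACT CALIBRATION AND A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed number of subspaces of $\mathbb C^M$ is observed, each spanned by a number of complex Gaussian vectors proportional to $M$. The covariances are unknown and may be arbitrarily ill-conditioned. From the subspaces alone, we build a statistic for merging two groups whose null law depends only on the dimensions. Suppose that each group contains three subspaces of dimension at most $M/5$. Apart from the boundary case, uniformly consistent merging is then possible if and only if the total dimension exceeds $M$ and a truncated affine-invariant distance between the covariances diverges. Both conditions remain necessary when the Gaussian vectors themselves are observed. Two subspaces per group, of dimension at most $M/3$, suffice at the cost of a factor $(\log M)^{1/4}$ in distance. At this larger separation we also recover unknown partitions. For subspaces of a common dimension below $M/2$, and again apart from boundary cases, recovery is possible exactly when no cluster is a singleton and every two clusters have total dimension above $M$.

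***Index Terms*—** Subspace Clustering, Grassmann Manifold, Random Matrix Theory, Cross-Ratio, Minimax Testing.

## 1. INTRODUCTION

Multi-antenna systems group users whose channels share a spatial covariance matrix [4]. A natural way of finding these groups is to compare the subspaces spanned by the channels. Several distances between subspaces of different dimensions are available [5], but their distributions depend on the dimensions and on the unknown covariance. This makes them hard to calibrate.

Pereira, Mestre and Gregoratti addressed this by normalising the projection–Frobenius similarity with its asymptotic null mean and variance [2]. In [1] they estimated these parameters from the sample covariance matrices. They later proved a central limit theorem for a large class of distances, for covariances with eigenvalues in a fixed compact subset of $(0,\infty)$ [3]. The law of a Gaussian subspace is classical [6], and estimation of its parameter has been studied for fixed dimension and many subspaces [7]. High-dimensional tests of equal covariance, such as [8, 9], use the full observations. These works do not determine when subspaces can be clustered, or whether a consistent comparison can be made independent of the covariance.

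The objective of this paper is to answer both questions with no assumption on the covariances. We reduce a few subspaces to square matrices on which the covariance acts by an affine map, and then take a matrix cross-ratio. This gives an exactly calibrated merging test (Theorem 4.1) and an estimator of the whole partition (Theorem 4.2), under the conditions on the dimensions stated there. Theorem 4.3 gives the converses. The positive results rest on a strict convexity inequality for expected log-determinants and on a dimension-free bound for the expected inverse of a shifted Gaussian matrix.

Some ingredients are borrowed. Scalar cross-ratios are classical parameter-free statistics for Cauchy samples; see [11]. The small-ball bound (7) is that of [12]. The averaging that removes a logarithm from our variance is suggested by the bounded fluctuations of smooth Ginibre statistics [13]. The lower bound on the separation uses the second-moment method, as in [10].

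## 2. PRELIMINARIES

### 2.1. Signal Model

The letter $G$, with any decoration, denotes a matrix of i.i.d. $\mathcal{CN}(0,1)$ entries, and $\gamma$ denotes a $\mathcal{CN}(0,1)$ scalar. Distinct such symbols are independent. Let
$$X_k=R_k^{1/2}G_k\in\mathbb C^{M\times N_k},\qquad k=1,\dots,K,$$
where each $R_k$ is an arbitrary positive definite matrix. We observe only the column spaces $V_k$ of the $X_k$. Throughout, $K$ is fixed, $M$ is large, and $N_k/M\to c_k\in(0,1)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $K$ and the $c_k$. We write $\mathcal L(X)=\log|\det X|^2$.

### 2.2. Separation Between Covariance Matrices

For a matrix $H$ with singular values $s_i$, let $\nu(H)=\sum_i\min(1,s_i^2)$. For $\Sigma\succ0$, let $\nu_t(\Sigma)=\nu(\log t\Sigma)$. Since subspaces do not reveal the scale of a covariance, we measure separation by
$$\delta^2(R,R')=\min_{t>0}\nu_t\big(R^{-1/2}R'R^{-1/2}\big).$$
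This is the squared affine-invariant distance modulo scale, with the contribution of each eigenvalue capped at one. It is symmetric, invariant under congruence and inversion, and zero only for proportional matrices.

For a partition $\pi$ of $\{1,\dots,K\}$, let $\mathcal H(\pi,\rho)$ be the set of all $(R_1,\dots,R_K)$ that are constant on the blocks of $\pi$ and satisfy $\delta^2\ge\rho$ between different blocks.

## 3. COVARIANCE-FREE CLUSTERING OF SUBSPACES

### 3.1. Reduction to Square Matrices

Let $\mathcal A,\mathcal B$ be disjoint groups of indices, and let $r\in\{2,3\}$. Choose $r$ test indices from each group: $a,a',a''\in\mathcal A$ and $b,b',b''\in\mathcal B$, where $a''=a'$ and $b''=b'$ if $r=2$. Let $\mathcal I$ be the set of these $2r$ indices. We assume
$$\sum_{k\in\mathcal A\cup\mathcal B}c_k>1,\tag{1}$$
$$\sum_{k\in\mathcal I}c_k<1+(2r-2)\min_{k\in\mathcal I}c_k.\tag{2}$$
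Condition (2) holds if the test ratios are all at most $1/(2r-1)$. It also holds if they are equal and below $1/2$.

Let $F_i$ be the space of vectors whose first $i$ coordinates vanish. We choose an integer $n$ and a subspace $W\subset F_n$ as follows.

- If $\sum_{\mathcal I}c_k>1$, put $n=\lceil(\sum_{\mathcal I}N_k-M)/(2r-2)\rceil$. Keep only the first $\sum_{\mathcal I}N_k-(2r-2)n$ coordinates, which deletes at most three. Put $W=\sum_{\mathcal I}(V_k\cap F_n)$.
- Otherwise, put $n=\lfloor xM\rfloor$, where $0<x<\min_kc_k$ and $Kx<\sum_{\mathcal A\cup\mathcal B}c_k-1$. Start from $\sum_{\mathcal I}(V_k\cap F_n)$ and add the spaces $V_k\cap F_n$ of the other members of $\mathcal A\cup\mathcal B$ in a fixed order, until the dimensions add up to at least $M-2n$. Replace the last summand by $V_k\cap F_i$, with $i\geq n$ chosen so that the total is exactly $M-2n$.

In both cases the sum is almost surely direct, and $W$ has codimension $n$ in $F_n$. Moreover, $n/N_k$ has a limit in $(0,1)$ for every $k\in\mathcal I$; in the first case this follows from (2).

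Let $\Pi:F_n\to\mathbb C^n$ be a linear map with kernel $W$, chosen as a function of $W$. For $k\in\mathcal I$, the map $I_n\oplus\Pi$ sends $V_k$ onto the graph of an $n\times n$ matrix $Z_k$. Factor the image covariance as
$$\tilde R_k=(I_n\oplus\Pi)R_k(I_n\oplus\Pi)^*=L_kL_k^*,\qquad L_k=\begin{pmatrix}Q_k^{-1}&0\\D_kQ_k^{-1}&P_k\end{pmatrix},\tag{3}$$
with $P_k,Q_k\succ0$. Let $T_k=G_k'S_k^{-1/2}$, where the $S_k$ are independent $n\times n$ standard complex Wishart matrices with $N_k$ degrees of freedom. The law of $T_k$ is invariant under unitary multiplication on either side.

**Lemma 3.1.** *For arbitrary $R_1,\dots,R_K$, the matrices $Z_k$, $k\in\mathcal I$, are independent given $W$, and $Z_k$ is conditionally distributed as $D_k+P_kT_kQ_k$.*

*Proof.* Use a block triangular square root of $R_k$ to write
$$X_k=\begin{pmatrix}B_1&0\\B_2&B_3\end{pmatrix}\binom{\Xi}{G},\qquad B_1\succ0,$$
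where $\Xi$ is $n\times N_k$ standard Gaussian. Multiply on the right by a unitary matrix, depending only on $\Xi$, that turns $\Xi$ into $[S_k^{1/2},0]$. It turns $G$ into a Gaussian matrix $[G',G'']$ independent of $\Xi$.

The space $V_k\cap F_n$ is spanned by $B_3G''$, so $W$ does not involve $(S_k,G')$. The remaining columns give
$$Z_k=\Pi B_2B_1^{-1}+\Pi B_3G'S_k^{-1/2}B_1^{-1}.$$
This is the claim, with $Q_k=B_1^{-1}$, $D_k=\Pi B_2B_1^{-1}$ and $P_k^2=\Pi B_3B_3^*\Pi^*$. □

### 3.2. The Merging Statistic

For $k\in\{a,b\}$, define
$$\ell(k;\mathcal A)=\int_0^1\mathcal L\big(Z_k-wZ_{a'}-(1-w)Z_{a''}\big)\,dw-\eta(k;\mathcal A),$$
where $\eta(k;\mathcal A)$ is the mean of the integral with each $Z$ replaced by the corresponding $T$. Put
$$\Omega_w=w^2S_{a'}^{-1}+(1-w)^2S_{a''}^{-1}\quad(r=3),\qquad \Omega_w=S_{a'}^{-1}\quad(r=2),$$
$$\beta(b;\mathcal A)=\frac1n\int_0^1\mathbb E\operatorname{tr}\big[(\Omega_w+S_b^{-1})^{-1}S_b^{-1}\big]\,dw.$$
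The numbers $\eta$ and $\beta$ depend only on the dimensions. Define $\ell(k;\mathcal B)$ and $\beta(a;\mathcal B)$ by exchanging the groups. The proposed statistic is
$$\hat s=\frac{\ell(b;\mathcal A)-\ell(a;\mathcal A)}{\beta(b;\mathcal A)}+\frac{\ell(a;\mathcal B)-\ell(b;\mathcal B)}{\beta(a;\mathcal B)}.\tag{4}$$
It is unchanged by any common map $Z\mapsto D+PZQ$ with $P,Q$ invertible, so the choice of $\Pi$ is immaterial. For $r=2$ and four equal dimensions, $\beta=1/2$ and (4) is a logarithmic cross-ratio:
$$\hat s=2\log\left|\frac{\det(Z_b-Z_{a'})\det(Z_a-Z_{b'})}{\det(Z_a-Z_{a'})\det(Z_b-Z_{b'})}\right|^2.\tag{5}$$

### 3.3. From Merges to Partitions

Suppose that all $c_k<1/2$. A *twin* of $k$ is another index in the same block with the same dimension $N_k$. Call a partition *admissible* if every index has a twin and every two distinct blocks satisfy (1).

For two distinct admissible partitions, choose indices $a,b$ that lie together in one of them, called $\pi'$, and in different blocks $\mathcal A,\mathcal B$ of the other, called $\pi$. Choose $N_a=N_b$ whenever this is possible. Let $a',b'$ be twins of $a,b$ in $\pi$. With $r=2$, condition (2) reads $\max(c_a,c_b)<1/2$, so $\hat s$ is defined.

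Given a threshold $\tau$, the partition $\pi$ wins this comparison if $\hat s>\tau$, and $\pi'$ wins otherwise. The estimator $\hat\pi$ is the admissible partition that wins all of its comparisons. If there is none, $\hat\pi$ is arbitrary.

## 4. CONSISTENCY AND FUNDAMENTAL LIMITS

Put $v_M=\log M$ if $r=2$, and $v_M=1$ if $r=3$.

**Theorem 4.1.** *Assume (1) and (2).*

*(a) If the $2r$ test subspaces share a covariance, the law of $\hat s$ depends only on the dimensions. It has mean zero and variance $O(v_M)$.*

*(b) There is $\epsilon>0$ with the following property. If the members of $\mathcal A$ have covariance $R_{\mathcal A}$, those of $\mathcal B$ have covariance $R_{\mathcal B}$, and $\delta^2(R_{\mathcal A},R_{\mathcal B})\ge\rho\ge1/\epsilon$, then*
$$\mathbb P(\hat s\le\epsilon\rho)\lesssim v_M/\rho^2+1/\rho+e^{-\epsilon M}.$$

Thus a critical value computed once from white data is valid for every covariance. Both error probabilities can be sent to zero, uniformly, as soon as $\rho/\sqrt{v_M}\to\infty$.

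**Theorem 4.2.** *Assume that all $c_k<1/2$, and that $\tau_M/\sqrt{\log M}\to\infty$ and $\rho_M/\tau_M\to\infty$. With threshold $\tau_M$,*
$$\max_{\pi\ \mathrm{admissible}}\ \sup_{\mathcal H(\pi,\rho_M)}\mathbb P(\hat\pi\ne\pi)\to0.$$

For the converses, let $\mathcal A,\mathcal B$ be two blocks of any partition $\pi$, and let $\pi'$ be obtained by merging them. The *risk* is the infimum, over tests, of the sum of the worst-case errors on $\mathcal H(\pi,\rho)$ and $\mathcal H(\pi',\rho)$.

**Theorem 4.3.** *There is $\epsilon>0$ such that the following hold.*

*(a) If $|\mathcal A|=1$, tests based on the subspaces have risk one for every $\rho\le\epsilon M$.*

*(b) If $\sum_{\mathcal A\cup\mathcal B}c_k<1$, the risk is one for every $\rho\le\epsilon M$, even if $X_1,\dots,X_K$ are observed.*

*(c) For every fixed $\rho$, the risk stays bounded away from zero as $M\to\infty$, even if $X_1,\dots,X_K$ are observed.*

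Consider two groups that satisfy (2) with $r=3$, with $\sum_{\mathcal A\cup\mathcal B}c_k\neq1$ and $\rho_M\le\epsilon M$. By Theorems 4.1 and 4.3, the risk tends to zero **if and only if (1) holds and $\rho_M\to\infty$**. Discarding everything but the column spaces therefore changes neither the threshold nor the separation rate.

Part (a) shows that no similarity computed from just two subspaces has uniform power. Part (b) shows that some restriction on the covariances is unavoidable for pairwise merges with $c_k+c_j<1$, even when sample covariances are used as in [1].

The complement $V_k^\perp$ follows the same model with covariance $R_k^{-1}$. All statements about subspaces therefore remain valid with every $c_k$ replaced by $1-c_k$. For equal dimensions, Theorems 4.2 and 4.3 then give the following classification.

**Corollary 4.4.** *Let $K\geq2$, $N_1=\dots=N_K$ and $\bar c=\min(c_1,1-c_1)$, and assume that $1/\bar c$ is not an integer. Let $\sqrt{\log M}\ll\rho_M\le\epsilon M$. A single estimator recovers, uniformly over $\mathcal H(\pi,\rho_M)$, every partition $\pi$ that has no singleton and satisfies*
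$$(|\mathcal A|+|\mathcal B|)\,\bar c>1\quad\text{for all distinct blocks }\mathcal A,\mathcal B.$$
*Every other partition has two blocks whose merging cannot be detected from the subspaces with risk below one.*

## 5. PROOFS

We use the Gaussian Poincaré and Efron–Stein inequalities [14], and standard bounds on the extreme singular values of Gaussian matrices. In particular, $\|S_k/n\|$ and $\|nS_k^{-1}\|$ have bounded moments of each fixed order, and hence $\beta\asymp1$. We also use that the centred fourth moment of $\log|\mu+\gamma|^2$ is bounded uniformly in $\mu\in\mathbb C$.

We have $\nu_t(\Sigma)\asymp\nu(t\Sigma-I)$. The formula $\nu(H)=\min_B\{\operatorname{rank}B+\|H-B\|_F^2\}$ gives
$$\nu(H+H')\le2\nu(H)+2\nu(H'),\qquad\nu(HH')\le\nu(H)+\nu(H').\tag{6}$$
Multiplication by a matrix of bounded norm increases $\nu$ by at most a constant factor.

### 5.1. Shifted Gaussian Determinants

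For a deterministic $n\times n$ matrix $A$ with singular values $\alpha_i$, put
$$\phi(A)=\mathbb E\mathcal L(A+G),\qquad J(A)=\mathbb E(A+G)^{-1}A.$$
Then $d\phi=2\operatorname{Re}\operatorname{tr}[\mathbb E(A+G)^{-1}dA]$. The norm of a column of $(A+G)^{-1}$ is the reciprocal of the distance from one row to the span of the others. By unitary invariance, every unit vector $u$ therefore satisfies
$$\mathbb P\big(\|(A+G)^{-1}u\|>s\big)\le s^{-2}.\tag{7}$$
So the inverse has moments of every order below two, uniformly in $A$. This justifies the differentiations under expectations below.

**Lemma 5.1.** *For every $A$:*

1. $0\preceq J(A)\preceq I$;
2. $\phi(A)-\phi(0)\ge\frac12\sum_i\log(1+\alpha_i^2/(16n))$;
3. $\|\mathbb E(A+G)^{-1}\|_F^2\le6$.

*Proof.* We may take $A=\operatorname{diag}(\alpha_i)$. Put $X=A+G$. Conjugation by diagonal phases shows that $\mathbb EX^{-1}=\operatorname{diag}(d_i)$.

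Fix $i$. Let $y$ be a unit vector annihilated by all rows except the $i$th, and put $\zeta_i=|y_i|^2$. Given those rows, $(X^{-1})_{ii}=y_i/(\alpha_iy_i+\gamma)$. Since $\mathbb E(\mu+\gamma)^{-1}=(1-e^{-|\mu|^2})/\mu$,
$$d_i=\mathbb E\big(1-e^{-\alpha_i^2\zeta_i}\big)/\alpha_i,\tag{8}$$
with $d_i=0$ if $\alpha_i=0$. This proves part 1.

Next, $1/\zeta_i=1+\|X_{(i)}^{-1}g\|^2$, where $X_{(i)}$ omits row and column $i$, and $g$ is the rest of column $i$. By (7) and Markov's inequality, $1/\zeta_i\le16n$ with probability at least $1/2$. Hence
$$\frac{\partial\phi}{\partial(\alpha_i^2)}=\frac{d_i}{\alpha_i}\ge\mathbb E\frac{\zeta_i}{1+\alpha_i^2\zeta_i}\ge\frac1{2(16n+\alpha_i^2)}.$$
Integration gives part 2.

For part 3, append a standard Gaussian column to $X$, and let $m$ be a unit null vector of the enlarged matrix. The rows other than the $i$th annihilate a plane containing $(y,0)$. Choose an orthonormal basis $u,u'$ of this plane with $u_i'=0$, so that $|u_i|^2\ge\zeta_i$. Row $i$ takes the values $\alpha_iu_i+\gamma_1$ and $\gamma_2$ on $u$ and $u'$. Thus
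$$|m_i|^2=\frac{|u_i|^2|\gamma_2|^2}{|\gamma_2|^2+|\alpha_iu_i+\gamma_1|^2}.$$
Cauchy–Schwarz in $(\gamma_1,\gamma_2)$ gives
$$\mathbb E|m_i|^2\ge\mathbb E\frac{|u_i|^2}{3+\alpha_i^2|u_i|^2}\ge\frac13\,\mathbb E\frac{\zeta_i}{1+\alpha_i^2\zeta_i}.$$
By (8) and $(1-e^{-x})^2\le2x/(1+x)$, we get $d_i^2\le6\,\mathbb E|m_i|^2$. Now sum over $i$ and use $\|m\|=1$. □

### 5.2. Fluctuations

**Lemma 5.2.** *(a) For arbitrary covariances, each of the four terms $\ell$ in (4) has variance $O(\log M)$ given $W$.*

*(b) Let $r=3$ and $k\in\{a,b\}$. If $Z_{a'}=T_{a'}$, $Z_{a''}=T_{a''}$ and $Z_k=D+PT_kQ$ with deterministic $D$ and $P,Q\succ0$, then*
$$\operatorname{Var}\ell(k;\mathcal A)\lesssim1+\nu(\log P)+\nu(\log Q).$$

*Proof.* Put $\phi_t(A)=\mathbb E\mathcal L(A+\sqrt tG)$. By Lemma 5.1, this function is $O(t^{-1/2})$-Lipschitz in Frobenius norm. We claim that
$$\operatorname{Var}\phi_t(A+\sigma G)\lesssim\log(2/t)\qquad(0<t\le1,\ 0\le\sigma\le1).\tag{9}$$
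Split $\sigma G$ into $O(\log(2/t))$ independent pieces $\sqrt{t_j}G_j$ such that $t_j\le t+\sum_{i>j}t_i$, and reveal them in order. By the Poincaré inequality, each martingale increment has variance $O(1)$. This proves (9).

*Part (a).* Take $t=n^{-16}$ and $Y=A+\sqrt{1-t}\,G$. Put $\xi=\mathcal L(Y+\sqrt tG')$ and $\xi'=\mathcal L(Y+\sqrt tG'')$. Then
$$\operatorname{Var}\mathcal L(A+G)=\operatorname{Var}\phi_t(Y)+\tfrac12\mathbb E(\xi-\xi')^2.$$
Outside an event of probability $O(n^{-4})$, the matrices $Y^{-1},G',G''$ all have Frobenius norm at most $n^3$, and then $|\xi-\xi'|\lesssim1$. The determinant is linear in each row, so revealing rows one at a time gives $\|\xi-\mathbb E\xi\|_{L^4}\lesssim n$. By Cauchy–Schwarz, $\mathbb E(\xi-\xi')^2\lesssim1$. With (9), we obtain $\operatorname{Var}\mathcal L(A+G)\lesssim\log n$ for every $A$.

Now write $S=S_k=\Xi\Xi^*$ and consider
$$\psi(S)=\mathbb E[\mathcal L(A+T_k)\mid S]=\phi(AS^{1/2})-\log\det S.$$
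Since $\phi(AS^{1/2})$ depends only on $ASA^*$,
$$d\psi=-\operatorname{tr}\big[(I-J(AS^{1/2}))\,S^{-1/2}(dS)S^{-1/2}\big].$$
Lemma 5.1 gives $|d\psi|\le2\|S^{-1/2}\|_F\|d\Xi\|_F$. Therefore
$$\operatorname{Var}\psi(S)\lesssim\mathbb E\operatorname{tr}S^{-1}=n/(N_k-n)\lesssim1.\tag{10}$$
It follows that $\operatorname{Var}\mathcal L(A+T_k)\lesssim\log n$ for every $A$. As a function of any single $T_k$, each integrand in $\ell$ has this form up to an additive constant. Efron–Stein and averaging over $w$ prove (a).

*Part (b).* The conditional mean given the three Wishart matrices has variance $O(1)$, by (10) and Efron–Stein. Condition on these matrices. Let $\sigma^{-2}$ be the largest of their eigenvalues, and let $\kappa$ be the ratio of the largest to the smallest. Then $\mathbb E\kappa\lesssim1$. Decompose
$$T_{a'}=\sigma G_1+G_3B,\qquad T_{a''}=\sigma G_2+G_4B',\qquad\|B\|,\|B'\|\le\sqrt\kappa\,\sigma.$$

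First condition on everything except $G_1,G_2$, and put $Y_w=wG_1+(1-w)G_2$. The $2\times2$ covariance of corresponding entries of $(Y_w,Y_{w'})$ is at least $tI$, where $t=(w-w')^2/2$. We can therefore split off from $Y_w$ and $Y_{w'}$ two independent Gaussian components of variance $t$. Integrating these out and applying (9) bounds the covariance of the integrands at $w$ and $w'$ by $O(\log(2/t))$. This is integrable on $[0,1]^2$, so the conditional variance is $O(1)$.

It remains to bound the variance after averaging over $G_1,G_2$. This average is $O(1/\sigma)$-Lipschitz in the remaining matrix terms, and hence $O(\sqrt\kappa)$-Lipschitz in $G_3,G_4$. Express $G_k'$ in the singular bases of $P$ and $S_k^{-1/2}Q$. Apart from at most $\nu(\log P)$ rows and $\nu(\log Q)$ columns, the corresponding singular values are at most $e$ and $e\sqrt\kappa\,\sigma$, respectively. The average is thus $O(\sqrt\kappa)$-Lipschitz in the block formed by the other rows and columns.

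The determinant is affine in each exceptional row, and in the part of each exceptional column outside those rows. Each of these pieces contributes $O(1)$ to the Efron–Stein bound. The total is $O(\kappa+\nu(\log P)+\nu(\log Q))$, which proves (b). □

### 5.3. A Strict Convexity Inequality

Fix $w$, and put $\Omega=\Omega_w$, $\Omega'=S_b^{-1}$ and $\Lambda=\Omega+\Omega'$. Let $T=G\Omega^{1/2}$ and $T'=G'\Omega'^{1/2}$. By unitary invariance, $\mathbb E\Lambda^{-1}\Omega'=\beta_wI$ for a scalar $\beta_w$, and $\int_0^1\beta_w\,dw=\beta(b;\mathcal A)$. Define
$$f(D,P,Q)=\mathbb E\mathcal L(D+T+PT'Q),\qquad\chi(P)=\operatorname{tr}\log\cosh(\log P).$$
Since $\log\cosh x\asymp\min(|x|,x^2)$, we have $\chi(P)\gtrsim\nu(\log P)$.

**Lemma 5.3.** *If $P,Q\succ0$ and $\det Q=1$, then, uniformly in $w$,*
$$\Gamma:=f(D,P,Q)-f(0,I,I)-\beta_w\mathcal L(P)\gtrsim\nu(D)+\chi(P)+\chi(Q).$$

*Proof.* If $X(z)$ is holomorphic in $z$, then $\mathbb E\mathcal L(X(z))$ is subharmonic. It is therefore convex when it depends only on $\operatorname{Re}z$, and nondecreasing when it depends only on $|z|$. In particular,
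$$f(D,P,Q)\ge f(tD,P,Q)\qquad(0\le t\le1).\tag{11}$$

*Step 1: the scales.* Let $g_i$ be the rows of $G$, and let $\Sigma_i\succ0$. For the matrix with rows $g_i\Sigma_i^{z/2}$, the expectation of $\mathcal L$ depends only on $\operatorname{Re}z$. Its derivative at zero is $n^{-1}\sum_i\log\det\Sigma_i$, because $\mathbb E[G^{-1}e_ig_i]=I/n$ by unitary invariance. By convexity, its value at $z=1$ is at least $\phi(0)+n^{-1}\sum_i\log\det\Sigma_i$.

To bound $f(0,P,Q)$, we may take $P=\operatorname{diag}(p_i)$. Given $\Omega,\Omega'$, the rows of $T+PT'Q$ are independent with covariances $\Omega+p_i^2Q\Omega'Q$. Also, $f(0,I,I)=\phi(0)+\mathbb E\log\det\Lambda$. Using (11) with $t=0$, we get
$$\Gamma\ge\frac1n\sum_i\Psi\big((\log p_i)I+\log Q\big),\tag{12}$$
where
$$\Psi(H)=\mathbb E\log\det(\Omega+e^H\Omega'e^H)-\mathbb E\log\det\Lambda-2\beta_w\operatorname{tr}H.$$

For Hermitian $H$, put $B=e^{zH}\Omega'e^{\bar zH}$. The function $u(z)=\mathbb E\log\det(\Omega+B)$ depends only on $s=\operatorname{Re}z$, and $u'(0)=2\beta_w\operatorname{tr}H$. Direct differentiation gives
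$$u''(s)=4\,\partial\bar\partial u=4\,\mathbb E\operatorname{tr}\big[(\Omega+B)^{-1}H(\Omega^{-1}+B^{-1})^{-1}H\big].$$
The trace is nonnegative. With probability at least $1/2$, the spectra of $n\Omega$ and $n\Omega'$ lie in a fixed compact subset of $(0,\infty)$. On that event,
$$(\Omega+B)^{-1}\gtrsim n(I+e^{2sH})^{-1},\qquad(\Omega^{-1}+B^{-1})^{-1}\gtrsim n^{-1}(I+e^{-2sH})^{-1}.$$
Thus $u''(s)\gtrsim\operatorname{tr}[H^2\cosh^{-2}(sH)]$. Integrating twice gives $\Psi(H)\gtrsim\operatorname{tr}\log\cosh H$.

If $q_j$ are the eigenvalues of $Q$, (12) now yields
$$\Gamma\gtrsim\frac1n\sum_{i,j}\log\cosh(\log p_i+\log q_j).$$
Since $\sum_j\log q_j=0$, Jensen's inequality gives $\chi(P)\lesssim\Gamma$. The bound $\log\cosh y\lesssim\log\cosh(x+y)+\log\cosh x$ then gives $\chi(Q)\lesssim\Gamma$.

*Step 2: the location.* Put
$$h(t)=f(tD,I,I)-f(0,I,I)=\mathbb E\phi(tD\Lambda^{-1/2})-\phi(0).$$
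This function is nondecreasing on $[0,1]$, and Lemma 5.1 gives $h(1/2)\gtrsim\nu(D)$. Writing $J=J(tD\Lambda^{-1/2})$, we also have $th'(t)=2\,\mathbb E\operatorname{tr}J$.

Let $X=tD+T+T'$. The conditional mean of $T'$ given $(T+T',\Omega,\Omega')$ is $(T+T')\Lambda^{-1}\Omega'$. Consequently,
$$\mathbb E[X^{-1}T']=\beta_wI-\mathcal E,\qquad\mathcal E=\mathbb E\big[\Lambda^{-1/2}J\Lambda^{-1/2}\Omega'\big].$$
Since $0\preceq J\preceq I$, the Wishart moment bounds and Cauchy–Schwarz give
$$\|\mathcal E\|\lesssim1,\qquad\|\mathcal E\|_F^2\lesssim\mathbb E\operatorname{tr}J\le h'(t).$$
By two-sided unitary invariance, $(T^*,T'^*)$ has the law of $(T,T')$. Hence $\mathbb E[T'X^{-1}]=\beta_wI-\mathcal E'$, where $\mathcal E'$ satisfies the same bounds.

The function $z\mapsto\mathbb E\mathcal L(tD+T+P^zT'Q^z)$ depends only on $\operatorname{Re}z$, so it is convex. Its tangent at zero, together with (11), gives
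$$\Gamma\ge h(t)-2|\operatorname{tr}(\mathcal E'\log P)|-2|\operatorname{tr}(\mathcal E\log Q)|.$$
Split the eigenvalues of each logarithm according to whether their modulus is at most one. Use the Frobenius bound on the small ones and the operator bound on the large ones. By Step 1, for some constant $C$,
$$h(t)\le C\Gamma+C\sqrt{\Gamma h'(t)}\qquad(1/2\le t\le1).$$
If $h(1/2)>2C\Gamma$, then $h^2\le4C^2\Gamma h'$ throughout $[1/2,1]$. Integrating $h'/h^2$ gives $h(1/2)\le8C^2\Gamma$. In either case, $\nu(D)\lesssim h(1/2)\lesssim\Gamma$. □

### 5.4. The Reduction Preserves Separation

**Lemma 5.4.** *In the setting of Theorem 4.1(b), there is $\epsilon'>0$ such that*
$$\delta^2(\tilde R_{\mathcal A},\tilde R_{\mathcal B})\gtrsim\delta^2(R_{\mathcal A},R_{\mathcal B})-6$$
*with probability $1-O(e^{-\epsilon'M})$.*

*Proof.* Take coordinates in which one covariance is $I$ and the other is $\Sigma$. Passing to the quotient by a subspace compresses $\Sigma$ to the orthogonal complement of that subspace. By interlacing, compression never increases $\nu_t$, and removing one dimension decreases it by at most two. This accounts for the deleted coordinates.

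Take the quotients by the summands of $W$ one at a time, starting with the truncated summand $V_k\cap F_i$ if there is one. At each step, whiten the covariance of the summand being removed. Given the previous steps, this summand is then uniformly distributed inside a fixed space $E$, namely the image of $F_i$ or $F_n$. Its orthogonal complement $E'$ in $E$ has dimension $\gtrsim M$.

There are at most $K$ steps. It therefore suffices to show that the compression $\tilde\Sigma$ of $\Sigma$ to $E^\perp\oplus E'$ satisfies
$$\omega:=\min_t\nu_t(\tilde\Sigma)\gtrsim\min_t\nu_t(\Sigma)\tag{13}$$
outside an event of exponentially small probability.

Generate $E'$ by standard Gaussian vectors in $E$. Let $G_0,G_1,G_2$ be three disjoint sets of $q=\lfloor\dim E'/3\rfloor$ of these vectors. Let $\Sigma_0$ be the compression of $\Sigma$ to the span of $G_0$. Let $t_0$ minimise $\nu_t(\Sigma_0)$, and let $t_1$ minimise $\nu_t(\tilde\Sigma)$. Then
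$$q\min\big(1,\log^2(t_1/t_0)\big)\le2\nu_{t_0}(\Sigma_0)+2\nu_{t_1}(\Sigma_0)\le4\omega.$$
Since $q\gtrsim M$, this gives $\nu_{t_0}(\tilde\Sigma)\lesssim\omega$.

The matrix $H=t_0\Sigma-I$ is independent of $G_1,G_2$. Write it in blocks along $E^\perp\oplus E$. On the event $\|G_1\|,\|G_2\|\le3\sqrt M$, we have
$$\nu(H_{11})+\nu(M^{-1/2}G_1^*H_{21})+\nu(M^{-1}G_1^*H_{22}G_2)\lesssim\omega,$$
because these three matrices are bounded multiples, on the left and right, of $t_0\tilde\Sigma-I$.

For any fixed $B$, restricting to its leading $\lfloor q/2\rfloor$ singular directions produces a Gaussian matrix of aspect ratio at most $1/2$. Outside an exponentially unlikely event, therefore, $s_i(G_1^*B)\ge\frac14\sqrt q\,s_i(B)$ for $i\le q/2$. Hence $\nu(M^{-1/2}G_1^*B)\gtrsim\nu(B)$. Apply this to $H_{21}$ and $H_{22}$, and then use $G_2$ in the same way on the right of $G_1^*H_{22}$. By (6), $\nu(H)\lesssim\omega$, which proves (13). □

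### 5.5. Proof of Theorem 4.1

In case (a), Lemma 3.1 and affine invariance allow us to replace every $Z_k$ by $T_k$. This identifies the null law and shows that its mean is zero. Lemma 5.2 bounds its variance.

For (b), condition on $W$ and apply the common map $Z\mapsto P_{\mathcal A}^{-1}(Z-D_{\mathcal A})Q_{\mathcal A}^{-1}$. The test matrices of $\mathcal A$ become $T_k$, and those of $\mathcal B$ take the form $D+PT_kQ$. The matrix $L=L_{\mathcal A}^{-1}L_{\mathcal B}$ has the form (3) with these parameters.

By unitary invariance we may take $P,Q\succ0$. Replacing $(P,Q)$ by $(sP,Q/s)$, we may also take $\det Q=1$. These changes preserve the law of the test matrices and alter $LL^*$ only by a scalar. By (6) and Lemma 5.3,
$$\delta^2(\tilde R_{\mathcal A},\tilde R_{\mathcal B})\lesssim\nu(LL^*-I)\lesssim\nu(D)+\nu(\log P)+\nu(\log Q)\lesssim\Gamma_{\mathcal A},\tag{14}$$
where $\Gamma_{\mathcal A}$ is the average of $\Gamma$ over $w$. Define $\Gamma_{\mathcal B}$ by exchanging the groups.

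Put $\theta_{\mathcal A}=\mathcal L(P_{\mathcal A}Q_{\mathcal A})$ and $\theta_{\mathcal B}=\mathcal L(P_{\mathcal B}Q_{\mathcal B})$, so that $\mathcal L(P)=\theta_{\mathcal B}-\theta_{\mathcal A}$. Then
$$\mathbb E[\ell(b;\mathcal A)-\ell(a;\mathcal A)\mid W]=\beta(b;\mathcal A)(\theta_{\mathcal B}-\theta_{\mathcal A})+\Gamma_{\mathcal A},$$
and the same holds with the groups exchanged. The weights in (4) cancel the $\theta$ terms, leaving
$$\mu:=\mathbb E[\hat s\mid W]=\frac{\Gamma_{\mathcal A}}{\beta(b;\mathcal A)}+\frac{\Gamma_{\mathcal B}}{\beta(a;\mathcal B)}\ge\Gamma_{\mathcal A}+\Gamma_{\mathcal B}.$$
Lemma 5.2 and (14) give $\operatorname{Var}(\hat s\mid W)\lesssim v_M+\mu$. For small enough $\epsilon$, Lemma 5.4 and (14) give $\mu\ge2\epsilon\rho$ outside an event of probability $O(e^{-\epsilon M})$. Chebyshev's inequality completes the proof. □

### 5.6. Proof of Theorem 4.2

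The number of comparisons is bounded. It suffices to show that the true partition wins each of its own with probability tending to one, uniformly. Use the notation of Section 3.3. If $\pi$ is true, this follows from Theorem 4.1(b).

Suppose that $\pi'$ is true and $N_a=N_b$. All four test dimensions then agree, so (5) applies. Given $W$, the matrices $Z_a,Z_b$ are i.i.d. and independent of $Z_{a'},Z_{b'}$. Exchanging them changes the sign of $\hat s$, so its conditional mean is zero.

Suppose instead that $\pi'$ is true and no choice with $N_a=N_b$ was possible. Then $\pi$ and $\pi'$ agree on all pairs of equal dimension. Hence $a'$ and $b'$ are also twins of $a$ and $b$ in $\pi'$. All four test subspaces share a covariance, and the conditional mean is again zero.

In both cases Lemma 5.2(a) gives $\mathbb P(\hat s>\tau_M)\lesssim(\log M)/\tau_M^2\to0$. □

### 5.7. Proof of Theorem 4.3

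We place priors on the covariances of $\mathcal A$ and $\mathcal B$. Under both hypotheses, give the $j$th remaining block the covariance $\operatorname{diag}(u^jI_{\lfloor M/2\rfloor},I)$. For large $u$, these matrices are at separation at least $\lfloor M/2\rfloor$ from one another and from any fixed covariance. For fixed $M$, the prior probability that they violate the required separation thus vanishes as $u\to\infty$. So it suffices to compare the mixture laws of the data in $\mathcal A\cup\mathcal B$.

*(a)* Take $R_{\mathcal B}=I$ and $R_{\mathcal A}=U\operatorname{diag}(e^2I_{\lfloor M/2\rfloor},I)U^*$, with $U$ Haar unitary. Then $\delta^2\ge\lfloor M/2\rfloor$. The single subspace of $\mathcal A$ is uniformly distributed and independent of the others, exactly as when $R_{\mathcal A}=I$.

*(b)* Let $N=\sum_{\mathcal A\cup\mathcal B}N_k<M$. Let $R(\Theta,s)$ be the covariance of $(x,\Theta x+sy)$, where $x\in\mathbb C^N$ and $y\in\mathbb C^{M-N}$ are independent standard Gaussians. Take $\Theta=\lambda G$ and $R_{\mathcal B}=R(\Theta,1)$. Compare $R_{\mathcal A}=R(\Theta,1)$ with $R_{\mathcal A}=R(\Theta,e)$. In the second case, $\delta^2\ge\min(N,M-N)\gtrsim M$.

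The first $N$ rows of the pooled data form an almost surely invertible matrix $Y$, with the same law in both cases. Given $Y$, the other rows are i.i.d. Gaussian with covariance $\lambda^2Y^*Y+B$. Here $B$ is diagonal with entries $1$ or $e^2$, and only $B$ depends on the hypothesis. The total variation distance tends to zero as $\lambda\to\infty$, so the risk is one.

*(c)* Fix $h>\sqrt\rho$, and take $R_{\mathcal B}=I$ and $R_{\mathcal A}=I+\Delta$. The matrix $\Delta$ is symmetric, with zero diagonal and independent uniform entries $\pm h/M$ above it. We condition on $\|\Delta\|\le3h/\sqrt M$, an event whose probability tends to one. Since $\operatorname{tr}\Delta=0$ and $\|\Delta\|_F\to h$, we have $\delta^2\to h^2$.

Let $N=\sum_{\mathcal A}N_k\le KM$, and let $\Delta'$ be an independent copy of $\Delta$. Relative to $R_{\mathcal A}=I$, the mixture likelihood ratio has second moment
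$$\mathbb E\det(I-\Delta\Delta')^{-N}\le\mathbb E\exp\big(N\operatorname{tr}\Delta\Delta'+N\|\Delta\Delta'\|_F^2\big)\le4e^{9Kh^4+K^2h^4}.$$
The last step uses $N\|\Delta\Delta'\|_F^2\le9Kh^4$, removes the conditioning at the cost of a factor four, and applies $\cosh x\le e^{x^2/2}$. By Cauchy–Schwarz, a test with small null error has small power against this mixture. The risk is therefore bounded away from zero. □

## 6. CONCLUSION

Under conditions (1) and (2), groups of Gaussian subspaces can be compared with exact calibration and without estimating any covariance. With three test subspaces per group, the resulting test attains the same dimension threshold and separation rate as the best test based on the full observations. For equal dimensions, the recoverable partitions have been characterised apart from boundary cases.

Several questions remain open. We have not shown that the factor $(\log M)^{1/4}$ is necessary for pairs or for partition recovery. Condition (2), and the twin condition for unequal dimensions, are requirements of the method and may be removable. Total dimension asymptotic to $M$ and common dimension asymptotic to $M/2$ are not covered. The constants have not been optimised, and no finite-size simulations are reported.
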